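# Wide ResNets without Branch Scaling Are Learnable Uniformly in Depth Exactly When the Input Dimension Is at Least Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent kernel of a wide residual network with a constant branch scale degenerates as the depth $L$ grows, and Yu et al. (2026) conclude that such networks are asymptotically unlearnable. We determine how far this conclusion extends beyond gradient flow on the squared loss. For inputs on $\mathbb S^{d-1}$, we consider all training rules in the kernel regime whose updates are linear combinations of network gradients. To learn a nonconstant target, the best such rule needs a sample size of order $L/\log^2L$ if $d=2$, $\log L$ if $d=3$, and $1$ if $d\ge4$. The lower bounds allow any loss, any fixed blockwise learning rates, freely chosen inputs, and knowledge of the target. For $d=3$ we find the minimax risk of this class, up to constants, at every depth and sample size. For $d\ge4$ the class attains the unrestricted minimax risk asymptotically, uniformly over all depths and branch scales. Unless the target is very rough, gradient flow with one explicit negative weight decay already attains the minimax rate.

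## 1 Introduction

Residual networks (ResNets; He et al., 2016) are often stabilized by multiplying each of their $L$ branches by a factor $\alpha$. Yu et al. (2026) argue that this factor also governs generalization. For constant $\alpha$, they show that the normalized Residual Neural Tangent Kernel (RNTK) tends to $1/4$ at every pair of distinct inputs, so regression with the limiting kernel can only learn a constant. For $\alpha=L^{-\gamma}$ with $\gamma\in(1/2,1]$, they obtain the minimax rate by early stopping. They interpret branch scaling as regularization built into the architecture.

The negative half of this picture concerns one training rule. An obstruction that belongs to the architecture should survive a change of loss, optimizer or regularizer. We ask whether it does.

The limiting kernel cannot answer this question, because a rule that uses coefficients of order $L$ magnifies the next term of the kernel. That term behaves like $1/(L\|x-x'\|)$ near the diagonal. It is square integrable on $\mathbb S^{d-1}$ exactly when $d\ge4$, and we prove that this is the boundary of learnability.

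### 1.1 Main Content and Contributions

Our results cover every $L\ge1$ and $\alpha>0$ through the effective depth $T=1+L\alpha^2/(1+\alpha^2)$. For constant $\alpha$ we have $T\asymp L$.

1. *A Sharp Lower Bound for All Gradient-Span Rules.* For $d=2$ and $d=3$, improving on a constant predictor requires gradients at $\Omega(T/\log^2T)$ and $\Omega(\log T)$ inputs, respectively. Both orders are attained (Theorem 3.1).

2. *The Exact Cost of Depth in the Critical Dimension.* On $\mathbb S^2$, where Yu et al. run their synthetic experiments, we find the approximation error with its leading constant. The minimax rate survives exactly up to depths exponential in an explicit power of the sample size (Theorem 3.2).

3. *Minimax Optimality without Branch Scaling.* For $d\ge4$, no choice of depth and scale affects even the leading constant of the minimax risk (Theorem 3.3). Gradient flow with a data-independent negative weight decay attains the rate that Yu et al. obtain by scaling, under a mild smoothness condition (Theorem 3.4).

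### 1.2 Organization of the Paper

Sections 1.3 and 1.4 discuss earlier work and fix notation. Section 2 defines the class of training rules and estimates the spectrum of the RNTK. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in the appendices.

### 1.3 Related Works

**Tangent Kernels at Large Depth.** Degeneration of the neural tangent kernel (Jacot et al., 2018) with depth was studied by Hayou et al. (2019), Huang et al. (2020) and Xiao et al. (2020), and for the present model by Yu et al. (2026). Radhakrishnan et al. (2023) show that the infinite-depth ReLU kernel classifier is a majority vote, and they obtain consistent singular-kernel classifiers by changing the activation. We keep the network and vary the training rule.

**Spectra of Tangent Kernels.** At fixed depth the eigenvalues decay as $k^{-d}$ (Bietti and Bach, 2021; Belfer et al., 2024). Murray et al. (2023) study the spectrum through power series, as we do. Bordelon et al. (2020) observe that depth spreads the trace evenly over frequencies. Terjék and González-Sánchez (2025) approximate deep kernel matrices by inverse cosine distances. Our proofs need two-sided bounds that are uniform in frequency, depth and scale, and we derive these directly.

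**Spikes and Negative Regularization.** A narrow spike in a kernel acts as a ridge (Haas et al., 2023). In high-dimensional linear regression, a negative ridge can offset such implicit regularization (Kobak et al., 2020; Tsigler and Bartlett, 2023). Zhao (2026) combines a negative shift with early stopping in that setting, and Theorem 3.4 uses the same type of flow. Removing the diagonal of a Gram matrix to treat Hilbert–Schmidt kernels goes back to Koltchinskii and Giné (2000).

**Lower Bounds for Kernel Spans.** Lower bounds for all predictors in a kernel span are known when the dimension grows (Allen-Zhu and Li, 2019; Ghorbani et al., 2021). Here both the dimension and the target are fixed. Our argument uses the small capacity of points, as in the theory of perforated domains (Rauch and Taylor, 1975; Cioranescu and Murat, 1997). The matching upper bound is a Monte Carlo argument familiar from random features (Bach, 2017). To our knowledge, the critical dimension and the depth-uniform minimax results are new.

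### 1.4 Notations and Settings

**Fundamental Settings.** Let $d\ge2$. We observe $y_i=f_*(x_i)+\varepsilon_i$ for $i\le n$. The inputs $X=(x_i)$ are independent and uniform on $\mathbb S^{d-1}$, and the noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Unmarked norms of functions are $L^2$ norms for the uniform probability measure. The excess risk is $\mathcal E(\hat f)=\|\hat f-f_*\|^2$, so the best constant has risk $\operatorname{Var}f_*$.

**Source Condition.** Let $f_k$ be the component of $f$ in the spherical harmonics of degree $k$, a space of dimension $N_k\asymp(1+k)^{d-2}$. For $s,R>0$ put
$$\mathcal B_s=\Big\{f:\sum_{k\ge0}(1+k)^{sd}\|f_k\|^2\le R^2\Big\}.$$
Up to equivalence of norms, this is the source condition of Yu et al. Its minimax risk is classical (see, e.g., Fischer and Steinwart, 2020):
$$\mathcal M_n:=\inf_{\hat f}\sup_{f_*\in\mathcal B_s}\mathbb E\,\mathcal E(\hat f)\asymp n^{-sd/(sd+d-1)}.$$

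**Other Notations.** Constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $d,s,R,\sigma$. In particular, they never depend on $n$, $L$ or $\alpha$. We equip $\mathbb R^n$ with $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$. The matrix $A^\circ$ is $A$ with its diagonal set to zero.

## 2 The Gradient Span of a Wide ResNet

### 2.1 Review of ResNet and RNTK

**Network and Kernel.** We use the width-$m$ network of Yu et al.:
$$x^{(0)}=\frac{Ax+b}{\sqrt m},\qquad x^{(\ell)}=x^{(\ell-1)}+\frac{\alpha}{\sqrt m}V^{(\ell)}\operatorname{ReLU}\Big(\sqrt{\tfrac2m}\,W^{(\ell)}x^{(\ell-1)}\Big),\qquad f=v^\top x^{(L)}.$$
The parameters start as standard Gaussians, only $V^{(\ell)}$ and $W^{(\ell)}$ are trained, and a mirrored copy makes the initial output zero. Define
$$\kappa_0(u)=1-\frac{\arccos u}{\pi},\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}{\pi},\qquad \psi(u)=\frac{\kappa_1(u)+u\kappa_0(u)}2 .$$
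Put $\eta=\alpha^2/(1+\alpha^2)$, so that $T=1+\eta L$. Starting from $u_0=u=(1+x^\top x')/2\in[0,1]$, let
$$u_{i+1}=(1-\eta)u_i+\eta\kappa_1(u_i),\qquad J_i=1-\eta+\eta\kappa_0(u_i),\qquad K_\ell(u)=\psi(u_{\ell-1})\prod_{i=\ell}^{L-1}J_i .$$
Here $K_\ell$ is the contribution of block $\ell$, and the normalized RNTK is $K=L^{-1}\sum_{\ell=1}^LK_\ell$ (Yu et al., 2026, Appendix C.1). Blockwise learning rates $w_\ell\ge0$ with $\sum_\ell w_\ell=1$ replace $K$ by $K^w=\sum_\ell w_\ell K_\ell$. We write these kernels as functions of either $u$ or $(x,x')$.

**Training Rules.** In the kernel regime, a parameter update along the gradient of the network at $z$ adds a multiple of $K^w(\cdot,z)$ to the predictor.

**Definition 2.1.** The *gradient span* of inputs $\boldsymbol z=(z_1,\dots,z_n)$ is
$$\mathcal S_w(\boldsymbol z)=\operatorname{span}\{1,K^w(\cdot,z_1),\dots,K^w(\cdot,z_n)\}.$$
We omit $w$ when the rates are equal. We write $\mathcal M_n(L,\alpha)$ for the minimax risk over $\mathcal B_s$ among estimators with values in $\mathcal S(X)$.

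The constant allows for an output bias. The definition covers arbitrary losses and label transformations, minibatches, momentum, Gauss–Newton steps, weight decay of either sign relative to the initialization, and every stopping rule. It covers data augmentation if each augmented input is counted in $\boldsymbol z$.

### 2.2 The Spectrum of the RNTK at Every Depth

Let $\lambda_k$ and $\lambda_k^w$ be the eigenvalues of $K$ and $K^w$ on harmonics of degree $k$. Let $\Sigma$ and $\Sigma_w$ be the corresponding integral operators.

**Proposition 2.2.** *The sequences $(\lambda_k^w)_{k\ge0}$ are positive and nonincreasing. For $k\ge1$,*
$$\lambda_k\asymp\frac{T\log(e+T/k)}{(k+T)^2}\quad(d=2),\qquad\qquad \lambda_k\asymp\frac{T}{k^{d-2}(k+T)^2}\quad(d\ge3).$$
*Uniformly in $w$, we have $\lambda_k^w/\lambda_1^w\gtrsim\lambda_k/\lambda_1$. Moreover,*
$$0\le K(u)-K(0)\lesssim\min\Big\{1,\frac1{T\sqrt{1-u}}\Big\}.\tag{1}$$

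Put $\Lambda_k=\sum_{j>k}N_j\lambda_j^2$ and $\Lambda=\Lambda_0$. Summing the estimates above gives
$$\Lambda\asymp n_*\lambda_1^2,\qquad\text{where}\qquad n_*:=\begin{cases}T/\log^2(eT),&d=2,\\ \log(eT),&d=3,\\ 1,&d\ge4.\end{cases}\tag{2}$$
For $d\ge3$ and $1\le k\le j$, they also give
$$(k/j)^d\lesssim\lambda_j/\lambda_k\lesssim(k/j)^{d-2},\qquad \Lambda_k\lesssim n_*k^{d-1}\lambda_k^2.\tag{3}$$

## 3 Effects of the Input Dimension on Learnability

### 3.1 In Low Dimension, No Gradient-Span Rule Generalizes at Large Depth

We first show that $n_*$ is the sample complexity of the best gradient-span rule. In the limits below, $n$, $L$ and $\alpha$ may vary together.

**Theorem 3.1.**

*(i) Let $d\in\{2,3\}$. For every polynomial $f_*$ there is a constant $C(f_*)$ such that, for all $L,\alpha,w$ and all points $z_1,\dots,z_n\in\mathbb S^{d-1}$,*
$$\inf_{\hat f\in\mathcal S_w(\boldsymbol z)}\mathcal E(\hat f)\ge\operatorname{Var}f_*-C(f_*)\frac{n}{n_*}.$$
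*For every $f_*\in L^2$, the left side tends to $\operatorname{Var}f_*$ as $n/n_*\to0$, uniformly in $w$ and $\boldsymbol z$.*

*(ii) Let $d\ge2$. There is an estimator $\hat f\in\mathcal S(X)$ such that, for every $f_*\in L^2$, $\mathbb E\,\mathcal E(\hat f)\to0$ as $n/n_*\to\infty$.*

Part (i) is deterministic. It applies even to a learner that knows $f_*$ and chooses its own inputs. For $d\le3$, unlearnability therefore extends to the whole class of rules and to every $\alpha=L^{-\gamma}$ with $0\le\gamma<1/2$.

In the critical dimension we can say more.

**Theorem 3.2.** *Let $d=3$ and define*
$$Q(f)=\sum_{k\ge1}\frac{\Lambda}{\Lambda+n\lambda_k^2}\|f_k\|^2 .$$
*For every $f\in L^2$ and all $n,L,\alpha$,*
$$\Big(1-\frac{C\log(e\,n\,n_*)}{n_*}\Big)Q(f)\le\mathbb E\operatorname{dist}^2\big(f,\mathcal S(X)\big)\le Q(f).\tag{4}$$
*For every $s>0$,*
$$\mathcal M_n(L,\alpha)\asymp n^{-\frac{3s}{3s+2}}+\min\Big\{1,\frac{\log(eT)}n\Big\}^{\min\{3s/2,\,1\}}.\tag{5}$$

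The two bounds in (4) are asymptotically equal when $T\to\infty$ and $\log n=o(\log T)$. This range includes the whole transition $n\asymp\log T$. By (5), the minimax rate is attainable if and only if $\log(eT)\lesssim n^{\min\{3s,2\}/(3s+2)}$.

### 3.2 From Dimension Four On, Every Depth and Scale Achieves the Minimax Rate

**Theorem 3.3.** *Let $d\ge4$ and $s>0$. For $n\ge3$,*
$$\mathcal M_n\le\sup_{L\ge1,\ \alpha>0}\mathcal M_n(L,\alpha)\le\mathcal M_n+C\Big(\frac{\log n}{n}\Big)^{\frac{\min\{sd,\,2d-4\}}{d-1}}=(1+o(1))\,\mathcal M_n .$$

The estimator behind this theorem projects a minimax estimator onto the gradient span. A direct modification of gradient flow also works. Set $\omega=1-K(0)$, where $K(0)$ is the kernel at antipodal inputs, and consider
$$\partial_t\hat f_t=-\frac1nK(\cdot,X)\big(\hat f_t(X)-y\big)+\frac\omega n\hat f_t,\qquad \hat f_0=0.\tag{6}$$
This is RNTK gradient flow with weight decay $-\omega/n$. For constant $\alpha$, the number $\omega$ tends to $3/4$ as $L\to\infty$, which is the height of the spike in the limiting kernel.

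**Theorem 3.4.** *Let $d\ge4$, $s>3/d$ and $f_*\in\mathcal B_s$. Put*
$$k=\lceil n^{1/(sd+d-1)}\rceil,\qquad t_*=k^{d-2}(k+T)^2/T .$$
*For $\delta\in(0,1)$ and $n\ge n_0(d,s,\delta)$, the solution of (6) satisfies*
$$\mathcal E(\hat f_{t_*})\le C\delta^{-1}n^{-\frac{sd}{sd+d-1}}$$
*with probability at least $1-\delta$. Neither $C$ nor $n_0$ depends on $L$ or $\alpha$.*

The condition on $s$ includes every target in the RKHS, which corresponds to $s=1$. One may take $\alpha=1$, fix $n$, and let $L$ be arbitrarily large.

### 3.3 Further Discussion

**Why the Limiting Kernel Misses These Predictors.** Fix $\alpha$ and distinct inputs, and let $L\to\infty$. By Theorem 3.1 of Yu et al., $K(X,X)\to\frac14\mathbf 1\mathbf 1^\top+\frac34I$. For large $L$, every $\hat f=\sum_ic_iK(\cdot,x_i)$ therefore satisfies
$$\operatorname{Var}\hat f\le\lambda_1\,\hat f(X)^\top K(X,X)^{-1}\hat f(X)\lesssim T^{-1}\sum_i\hat f(x_i)^2 .$$
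A predictor of this form that generalizes must have diverging training loss, because it has tall spikes at the training inputs. The dimension decides whether these spikes can be harmless in $L^2$.

**Finite Width.** Ordinary kernel gradient flow on the labels $\hat f_{t_*}(X)$ converges to $\hat f_{t_*}$. Corollary 2.2 of Yu et al. states that, for any fixed data, the risks of network gradient flow and kernel gradient flow are arbitrarily close, uniformly in time and with high probability, once the width is large enough. Finite ResNets trained on these labels therefore attain the bound of Theorem 3.4. The required width depends on $L$.

**Other Input Distributions.** Depth-uniform approximation does not require uniform inputs.

**Proposition 3.5.** *Let the inputs have a law $\nu$ on $\mathbb S^{d-1}$ with $\sup_x\int\|x-x'\|^{-2}\,d\nu(x')<\infty$. For every $f\in L^2(\nu)$,*
$$\lim_{n\to\infty}\ \sup_{L,\alpha}\ \mathbb E\operatorname{dist}^2_{L^2(\nu)}\big(f,\mathcal S(X)\big)=0 .$$

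The hypothesis holds for every bounded density on a compact smooth submanifold of dimension at least three.

## 4 Discussion

**Conclusion.** In the kernel regime, the unlearnability of deep unscaled ResNets extends to all gradient-span rules exactly when $d\le3$. For $d\ge4$, a change of training rule removes it at no asymptotic cost in minimax risk.

**Limitations.** The width tends to infinity before the depth. The lower bound does not cover feature learning, coordinatewise methods such as Adam, or blockwise rates whose ratios change during training. Theorem 3.4 leaves $s\le3/d$ open for the flow (6), and its dependence on $\delta$ is weaker than the logarithmic dependence in Yu et al. That flow relies on an accurate cancellation of the spike, and we have not tested it as a practical method.

## A Proof of Proposition 2.2

Throughout the appendices, $D=d-1$.

### A.1 The Derivative of the Kernel

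Fix $u\in[0,1)$ and put
$$\tau=(1-u)^{-1/2},\qquad \tau_i=\tau+\eta i,\qquad e_i=1-u_i,\qquad \phi(x)=\kappa_1(1-x)-(1-x).$$
Then $e_{i+1}=e_i-\eta\phi(e_i)$ and $J_i=1-\eta\phi'(e_i)$. We have $\phi(0)=0$, and on $[0,1]$,
$$\sqrt{2x}/\pi\le\phi'(x)=\arccos(1-x)/\pi\le\sqrt x/2 .$$
Thus $\phi$ is convex, $\phi(x)\asymp x^{3/2}$, $\phi(x)\le x/3$, and $J_i\in[1/2,1]$. It follows that $e_{i+1}^{-1/2}-e_i^{-1/2}\asymp\eta$, and hence $e_i\asymp\tau_i^{-2}$.

Convexity gives $J_i\le\phi(e_{i+1})/\phi(e_i)\le J_{i+1}$. Multiplying these inequalities, we obtain
$$\prod_{i=a}^{b-1}J_i\asymp\frac{\phi(e_b)}{\phi(e_a)}\asymp\Big(\frac{\tau_a}{\tau_b}\Big)^3\qquad(a\le b).$$
In particular $du_i/du=\prod_{j<i}J_j\asymp(\tau/\tau_i)^3$. Since $\psi\asymp1$ on $[0,1]$, we also have $K_\ell\asymp(\tau_\ell/\tau_L)^3$.

Both $\psi'(u_i)$ and $\kappa_0'(u_i)$ are of order $\tau_i$, and $\tau_i\asymp\tau_{i+1}$. Logarithmic differentiation therefore gives
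$$\frac{K_\ell'}{K_\ell}\asymp\tau^3\Big(\frac1{\tau_\ell^2}+\sum_{i=\ell}^{L-1}\frac{\eta}{\tau_i\tau_{i+1}}\Big)=\tau^3\Big(\frac1{\tau_\ell^2}+\frac{\eta(L-\ell)}{\tau_\ell\tau_L}\Big).$$
Write $\rho_\ell=\tau_\ell/\tau_L$ and note that $\tau_L\asymp\tau+T$. We conclude that
$$(K^w)'(u)\asymp U(\tau):=\frac{\tau^3\,\Phi(\tau)}{(\tau+T)^2},\qquad \Phi(\tau):=\sum_\ell w_\ell\big(\rho_\ell+\eta(L-\ell)\rho_\ell^2\big).\tag{7}$$

Each $\rho_\ell$ is nondecreasing in $\tau$, and $\rho_\ell/\tau$ is nonincreasing. Hence $\Phi$ and $U(\tau)/\tau$ are nondecreasing, while $U(\tau)/\tau^5$ is nonincreasing.

For equal rates, $\ell/L\le\rho_\ell\le1$ gives $\Phi\asymp T$. Integrating (7) with $du=2\tau^{-3}d\tau$ then yields $K(u)-K(0)\lesssim\tau/(\tau+T)$, which proves (1).

### A.2 From the Derivative to the Eigenvalues

The functions $\kappa_0,\kappa_1,\psi$ have nonnegative Taylor coefficients summing to one. Products, compositions and convex combinations preserve this property. Thus $K^w(u)=\mathbb E\,u^Z$ for a random integer $Z\ge0$.

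**Lemma A.1.** *For $\tau\ge1$ we have $\Psi(\tau):=\mathbb E[Z;\,Z\le\tau^2]\asymp U(\tau)$. There is an absolute constant $A>1$ such that $\mathbb P(\tau^2<Z\le A^2\tau^2)\asymp U(\tau)/\tau^2$.*

*Proof.* By (7), $\mathbb E[Z(1-\tau^{-2})^{Z-1}]\asymp U(\tau)$. The factor multiplying $Z$ is at least $1/e$ when $1\le Z\le\tau^2$, so $\Psi\lesssim U$.

The range $j^2\tau^2<Z\le(j+1)^2\tau^2$ contributes at most
$$e^{1-j^2}\Psi((j+1)\tau)\lesssim e^{-j^2}(j+1)^5U(\tau)$$
to that expectation. Summing over $j\ge j_0$ for a large absolute $j_0$ gives $\Psi(j_0\tau)\gtrsim U(\tau)\gtrsim U(j_0\tau)$. The remaining range $1\le\tau\le j_0$ is covered by $\Psi(1)=(K^w)'(0)\asymp U(1)$.

Finally, $U(A\tau)\ge AU(\tau)$. For a large absolute $A$, this gives $\Psi(A\tau)-\Psi(\tau)\asymp U(\tau)$. ∎

For uniform inputs, $u$ has the $\mathrm{Beta}(D/2,D/2)$ law. By the Funk–Hecke and Rodrigues formulas, the kernel $u^z$ has eigenvalue zero in degrees $k>z$. For $k\le z$ its eigenvalue is
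$$\mu_k(z)=\frac{z!}{(z-k)!}\,\frac{\mathbb E[u^z(1-u)^k]}{(D/2)_k}=\frac{(D/2)_z}{(D)_z}\prod_{i=0}^{k-1}\frac{z-i}{z+D+i},$$
where $(a)_j$ is the rising factorial. These eigenvalues are nonincreasing in $k$.

For $z\ge1$, the prefactor on the right is of order $z^{-D/2}$. The product is at most $e^{-k(k-1)/(2z)}$. When $z\ge k^2$, it is at least $\exp\big(-\sum_{i<k}\frac{D+2i}{z-i}\big)\ge e^{-2(D+1)}$. Hence, for $k\ge1$,
$$\mu_k(z)\lesssim zk^{-D-2}\ \text{ for all }z,\qquad \mu_k(z)\asymp\mu_0(z)\asymp z^{-D/2}\ \text{ for }z\ge k^2.\tag{8}$$

Now $\lambda_k^w=\mathbb E\mu_k(Z)$. By Lemma A.1 and (8), the event $Z>k^2$ contributes an amount of order $\sum_{j\ge0}U(A^jk)(A^jk)^{-D-2}$. Its complement contributes $O(\Psi(k)k^{-D-2})$, which is at most a constant times the first term of that sum. Therefore
$$\lambda_k^w\asymp\int_k^\infty\frac{\Phi(\tau)\,d\tau}{\tau^D(\tau+T)^2}.$$

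Substituting $\Phi\asymp T$ gives the stated formulas for $\lambda_k$. For general $w$, the function $\Phi$ is nondecreasing. Its average with weight $\tau^{-D}(\tau+T)^{-2}$ over $[k,\infty)$ is therefore at least its average over $[1,\infty)$. This proves $\lambda_k^w/\lambda_1^w\gtrsim\lambda_k/\lambda_1$. ∎

For equal rates, we record three further consequences of this proof:
$$\mathbb E[\mu_0(Z);\,Z>k^2]\lesssim\lambda_k,\qquad \Psi(k)\lesssim k^{D+2}\lambda_k,\qquad 0\le\lambda_0-K(0)\lesssim\lambda_1.\tag{9}$$

## B Proof of Theorem 3.1

### B.1 The Lower Bound

Let $H^j$ denote the Sobolev spaces on the sphere, and define
$$\|F\|_*=\begin{cases}\log(eT)\big(\|F\|+T^{-2}\|F\|_{H^2}\big),&d=2,\\ \|F\|_{H^1}+T^{-2}\|F\|_{H^3},&d=3.\end{cases}$$
Proposition 2.2 bounds $\lambda_1^w/\lambda_k^w$ by $C\log(eT)(1+k/T)^2$ if $d=2$, and by $Ck(1+k/T)^2$ if $d=3$. Thus, for smooth $F$ with mean $F_0$,
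$$\lambda_1^w\,\|\Sigma_w^{-1}(F-F_0)\|\lesssim\|F\|_* .\tag{10}$$

**Lemma B.1.** *For any $z_1,\dots,z_n$ there is a smooth $\chi:\mathbb S^{d-1}\to[0,1]$ with $\chi(z_i)=1$ for all $i$ and $\|\chi\|_*^2\lesssim n/n_*$.*

*Proof.* For $0<r\le1$, convolve the indicator of the $3r/2$-neighborhood of $\{z_i\}$ with a smooth zonal mollifier of radius $r/2$. The result $\chi_r$ equals one within geodesic distance $r$ of this set and vanishes beyond distance $2r$. Its derivatives of order $j$ are $O(r^{-j})$, and its support has measure $O(nr^D)$. Hence
$$\|\chi_r\|_{H^j}\lesssim\sqrt n\,r^{D/2-j}\qquad(0\le j\le3).$$

For $d=2$, take $\chi=\chi_{1/T}$.

For $d=3$, put $J=1+\lfloor\log_2T\rfloor\asymp n_*$ and take $\chi=J^{-1}\sum_{i=0}^{J-1}\chi_{2^i/T}$. The gradients of the summands are nonzero on disjoint sets, so $\|\nabla\chi\|^2\lesssim n/J$. Summing geometric series gives $\|\chi\|+T^{-2}\|\chi\|_{H^3}\lesssim\sqrt n/J$. ∎

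Let $f$ be the polynomial $f_*$ minus its mean, and let $\Pi$ be the orthogonal projection onto $\mathcal S_w(\boldsymbol z)$. The infimum in the theorem equals $\|f\|^2-\|\Pi f\|^2$. We may assume that $n/n_*$ is below a small constant, since otherwise the claim holds after enlarging $C(f_*)$. Then $\int\chi\le\|\chi\|_*\le1/2$.

The polynomial $g=\Sigma_wf/\lambda_1^w$ has degree at most that of $f$ and satisfies $\|g\|\le\|f\|$. Its $C^3$ norm is therefore bounded in terms of $f_*$ alone. Set
$$b=\frac{\int\chi g}{1-\int\chi},\qquad F=\chi\,(g+b),\qquad h=\lambda_1^w\,\Sigma_w^{-1}(F-b).$$
Then $|b|\le\|g\|_\infty$, the mean of $F$ is $b$, and $F(z_i)-b=g(z_i)$. It follows that $h$ has mean zero and
$$\langle h,K^w(\cdot,z_i)\rangle=\lambda_1^wg(z_i)=\langle f,K^w(\cdot,z_i)\rangle\qquad(i\le n).$$
Thus $\Pi f=\Pi h$. By (10), the product rule and Lemma B.1,
$$\|\Pi f\|^2\le\|h\|^2\lesssim\|g+b\|_{C^3}^2\,\|\chi\|_*^2\le C(f_*)\,n/n_* .$$

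The statement for $f_*\in L^2$ follows because polynomials are dense and the distance to a subspace is 1-Lipschitz.

### B.2 The Upper Bound

For $\varphi\in L^2$ with mean zero, the function $n^{-1}\sum_i\varphi(x_i)(K(\cdot,x_i)-\lambda_0)$ lies in $\mathcal S(X)$. Its expectation is $\Sigma\varphi$, and its variance in $L^2$ is at most $\Lambda\|\varphi\|^2/n$. Defining $Q$ as in Theorem 3.2, we obtain in every dimension
$$\mathbb E\operatorname{dist}^2(f,\mathcal S(X))\le\min_\varphi\Big\{\|f-f_0-\Sigma\varphi\|^2+\frac\Lambda n\|\varphi\|^2\Big\}=Q(f).\tag{11}$$
Proposition 2.2 gives $\lambda_k\gtrsim k^{-d}\lambda_1$, so $\Lambda/(n\lambda_k^2)\lesssim k^{2d}n_*/n$ by (2). By dominated convergence, $Q(f)\to0$ as $n/n_*\to\infty$.

Now let $\Pi$ project onto $\mathcal S(X)$. For any estimator $\tilde f$, Pythagoras' theorem gives
$$\mathcal E(\Pi\tilde f)\le\mathcal E(\tilde f)+\operatorname{dist}^2(f_*,\mathcal S(X)).\tag{12}$$
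Take for $\tilde f$ the empirical harmonic series truncated at degree $k$, with $k\to\infty$ and $k^D=o(n)$. Its bias tends to zero, and its variance is $O((\|f_*\|^2+\sigma^2)k^D/n)$. This proves (ii). ∎

## C Proofs of Theorems 3.2 and 3.3

Put $\mathcal D_n=\sup_{f\in\mathcal B_s}\mathbb E\operatorname{dist}^2(f,\mathcal S(X))$. By (12),
$$\max\{\mathcal M_n,\mathcal D_n\}\le\mathcal M_n(L,\alpha)\le\mathcal M_n+\mathcal D_n.\tag{13}$$

### C.1 Sampling Estimates

We use the following form of the intrinsic-dimension Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017).

**Lemma C.1.** *Let $\xi_i$ be i.i.d. in a separable Hilbert space, with $\|\xi_i\|^2\le b$ for some $b\ge1$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$. Then $\|n^{-1}\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\|\le1/2$ with probability at least $1-Cb\,e^{-cn/b}$.*

Fix $k\ge1$. The subscripts $\le$ and $>$ denote the parts of a function or kernel in degrees at most $k$ and above $k$. Let $\mathcal P_k\subset L^2$ be the polynomials of degree at most $k$, a space of dimension $p\asymp k^D$.

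Let $S:\mathcal P_k\to\mathbb R^n$ be evaluation at $X$, and put $M=S^*S$. Define $\mathcal Ka=n^{-1}\sum_ia_iK(\cdot,x_i)$, and define $\mathcal K_>$ likewise. Then
$$\mathcal K=\Sigma S^*+\mathcal K_>,\qquad S\Sigma S^*=n^{-1}K_\le(X,X),\qquad \|\mathcal K_>\|_{\rm HS}^2=\Lambda_k .$$

**Lemma C.2.** *Let $d\ge3$, $n\ge3$ and $n_*k^D\log n\le cn$, with $c$ small enough. With probability at least $1-n^{-2}$,*
$$\tfrac12I\preceq M\preceq\tfrac32I,\qquad \|\mathcal K_>\|\le2\lambda_k .$$

*Proof.* Apply Lemma C.1 twice. For $M$, let $\xi_i$ be the reproducing kernel of $\mathcal P_k$ at $x_i$, so that $\|\xi_i\|^2=p$ and $\mathbb E\,\xi_i\otimes\xi_i=I$. For $\mathcal K_>\mathcal K_>^*$, let $\xi_i=K_>(\cdot,x_i)/\lambda_k\in L^2$. Its second moment operator has norm at most one, and $\|\xi_i\|^2=\Lambda_k/\lambda_k^2\lesssim n_*k^D$ by (3). ∎

### C.2 Proof of Theorem 3.3

Let $d\ge3$ and $f\in\mathcal B_s$. On the event of Lemma C.2, take $a=SM^{-1}\Sigma^{-1}f_\le$. Then $\mathcal Ka=f_\le+\mathcal K_>a$. By (3) and $\lambda_0\ge\lambda_1$,
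$$\|\mathcal Ka-f\|\lesssim\lambda_k\|\Sigma^{-1}f_\le\|+\|f_>\|\lesssim\max_{0\le j\le k}\Big(\frac{1+j}k\Big)^{d-2}(1+j)^{-sd/2}+k^{-sd/2}\lesssim k^{-\min\{sd/2,\,d-2\}}.$$
The complementary event adds at most $R^2n^{-2}$ to $\mathcal D_n$. Choosing the largest admissible $k$ gives
$$\mathcal D_n\lesssim\Big(\frac{n_*\log n}{n}\Big)^{\min\{sd,\,2d-4\}/(d-1)}.\tag{14}$$
If no $k$ is admissible, (14) follows from $\mathcal D_n\le R^2$.

For $d\ge4$ we have $n_*=1$ and $(2d-4)/(d-1)>1$. The exponent in (14) therefore exceeds $sd/(sd+d-1)$, and (13) completes the proof. ∎

### C.3 Proof of Theorem 3.2

**The Approximation Error.** The upper bound in (4) is (11). For the lower bound we may assume that its prefactor is positive, with $C$ large.

Let $\Pi$ project onto $\mathcal S(X)$. The operator $\mathbb E(I-\Pi)$ commutes with rotations, so it acts as a scalar $q_j$ on harmonics of degree $j$. It suffices to bound each $q_j$ with $j\ge1$ from below.

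Take $k=\lceil nn_*\rceil$. Since $\Pi$ has rank at most $n+1$ and fixes constants, $N_j(1-q_j)\le n$. Hence $q_j\ge1-1/n_*$ for $j>k$.

For $j\le k$, let $\Gamma$ be the $L^2$ Gram matrix of the functions $K_>(\cdot,x_i)$. We have $\Lambda\asymp n_*/T^2$ and $\lambda_i\lesssim1/(iT)$. The diagonal entries of $\Gamma$ therefore equal $\Lambda_k\ge\Lambda(1-C\log(ek)/n_*)$. Its off-diagonal part satisfies
$$\mathbb E\|\Gamma^\circ\|_F^2\le n^2\sum_{i>k}N_i\lambda_i^4\le n^2\lambda_k^2\Lambda\lesssim\Lambda^2/n_*^3 .$$
By Markov's inequality, the event $\Omega=\{\|\Gamma^\circ\|_F\le\Lambda/n_*\}$ has probability $1-O(1/n_*)$. On $\Omega$,
$$\|\mathcal K_>a\|^2\ge\beta\|a\|_n^2\quad\text{for all }a,\qquad \beta:=\frac\Lambda n\Big(1-\frac{C'\log(ek)}{n_*}\Big)>0 .$$

Let $Y$ be a unit harmonic of degree $j\in[1,k]$. Keep only the component along $Y$ and the components above degree $k$. On $\Omega$ this gives
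$$\operatorname{dist}^2(Y,\mathcal S(X))\ge\min_a\Big\{\big(1-\lambda_j\langle Y(X),a\rangle_n\big)^2+\beta\|a\|_n^2\Big\}=\frac{\beta}{\beta+\lambda_j^2\|Y(X)\|_n^2}.$$
Since $\mathbb E\|Y(X)\|_n^2=1$, the Cauchy–Schwarz inequality yields $q_j\ge\mathbb P(\Omega)^2\beta/(\beta+\lambda_j^2)$. This proves (4).

**The Minimax Risk.** Denote the second term of (5) by $\Delta$. We have
$$\frac{\Lambda}{\lambda_j^2}\asymp n_*j^2(1+j/T)^4,\qquad \Delta\asymp\sup_{j\ge1}j^{-3s}\min\{1,n_*j^2/n\}.$$
Thus $\sup_{\mathcal B_s}Q\gtrsim\Delta$ always, and $\sup_{\mathcal B_s}Q\lesssim\Delta$ when $T\ge n$. The cases $n\le2$ are trivial, so let $n\ge3$.

For the upper bound, (4) gives $\mathcal D_n\lesssim\Delta$ if $T\ge n$. If $T<n$, then $n_*\le\log(en)$, and (14) gives $\mathcal D_n\lesssim\mathcal M_n$.

For the lower bound, (4) gives $\mathcal D_n\gtrsim\Delta$ if its prefactor is at least $1/2$. Otherwise $n_*\lesssim\log n$, and then $\Delta\lesssim\mathcal M_n$.

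Together with (13), these bounds prove (5). ∎

## D Proof of Theorem 3.4

We use the notation of Appendix C.1, with $k$ as in the theorem. Then $t_*\asymp1/\lambda_k$ and $\vartheta:=\sqrt{k^D/n}\asymp k^{-sd/2}$. The solution of (6) is $\hat f_t=\mathcal K\int_0^te^{-rH}y\,dr$, where
$$H=\frac{K(X,X)-\omega I}{n}=S\Sigma S^*+B,\qquad B=\frac{K_>(X,X)^\circ}{n}-\beta I,\qquad \beta=\frac1n\Big(\sum_{j=0}^kN_j\lambda_j-K(0)\Big).$$
By (3), (9) and $sd>2$,
$$0\le\beta\lesssim\frac{\lambda_k}n\sum_{j=1}^kj^{D-1}(k/j)^{D+1}\lesssim\lambda_k\,k\,\vartheta^2\lesssim\vartheta/t_* .\tag{15}$$

### D.1 Stability of the Flow

The matrix $H$ need not be positive semidefinite. We show that its negative eigenvalues are too small to cause growth beyond a constant factor before time $t_*$.

**Lemma D.1.** *There is an event $\Omega$, depending only on $X$, on which the conclusions of Lemma C.2 hold and $\|B\|\lesssim1/t_*$. Its probability tends to one as $n\to\infty$, uniformly in $L$ and $\alpha$.*

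*Proof.* Lemma C.2 applies for large $n$. With $Z$ as in Appendix A.2, put
$$P(u)=\mathbb E[u^Z;\,Z\le k^2],\qquad G(u)=\mathbb E[u^Z;\,Z>k^2].$$
Then $K_>=P_>-G_\le+G$. Deleting a constant diagonal from a positive semidefinite matrix does not increase its norm. By (15), it suffices to bound the norms of $P_>(X,X)$, $G_\le(X,X)$ and $G(X,X)^\circ$ by $Cn\lambda_k$.

*The kernel $P_>$.* It is positive semidefinite with eigenvalues at most $\lambda_k$. By (8) and (9), its diagonal is at most
$$C\Psi(k)\sum_{j>k}N_jj^{-D-2}\lesssim k^D\lambda_k .$$
Apply Lemma C.1 to its feature map divided by $\sqrt{\lambda_k}$. This gives $\|P_>(X,X)\|\le2n\lambda_k$ with probability tending to one.

*The kernel $G_\le$.* By (9), all eigenvalues of $G$ are $O(\lambda_k)$. Since $\|M\|\le3/2$, we get $\|G_\le(X,X)\|\lesssim n\lambda_k$.

*The kernel $G$.* Its values are nonnegative, so we bound row sums. Put $\bar\tau=(n^2\log n)^{1/D}$. Two independent inputs satisfy $(1-u)^{-1/2}>\bar\tau$ with probability $O(\bar\tau^{-D})$. With probability $1-O(1/\log n)$, no pair in the sample does. Since $G\le K-K(0)$, inequality (1) then bounds every off-diagonal entry by $b:=C\min\{1,\bar\tau/T\}$.

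Given $x_i$, the variables $\min\{G(x_i,x_j),b\}$ for $j\ne i$ are independent, and their means are $O(\lambda_k)$ by (9). A sum of independent $[0,b]$-valued variables exceeds twice its mean plus $3b\log n$ with probability at most $n^{-3}$. Hence, with probability tending to one,
$$\|G(X,X)^\circ\|\lesssim n\lambda_k+b\log n .$$
Finally, $1/\lambda_k\lesssim k^{D+1}+Tk^{D-1}$ and $k^2\lesssim\bar\tau$. Therefore
$$\frac{b\log n}{n\lambda_k}\lesssim\frac{\bar\tau k^{D-1}\log n}{n}\lesssim n^{\frac2D+\frac{D-1}{sd+D}-1}\log^2n .$$
The exponent is negative because $sd>3\ge D/(D-2)$. ∎

On $\Omega$ we have $H\succeq-(C/t_*)I$. For every $a\in\mathbb R^n$, we also have
$$\|\mathcal Ka\|\le\sqrt2\,\|S\Sigma S^*a\|_n+2\lambda_k\|a\|_n\lesssim\|Ha\|_n+\|a\|_n/t_* .$$
Let $\mathcal A=\mathcal K\int_0^{t_*}e^{-rH}dr$, so that $\hat f_{t_*}=\mathcal Ay$. Spectral calculus gives, on $\Omega$,
$$\|\mathcal A\|\lesssim1,\qquad \|e^{-rH}\|\lesssim1,\qquad \|\mathcal Ke^{-rH}\|\lesssim1/r\qquad(0<r\le t_*).\tag{16}$$

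For a random element $V$ of $L^2$ or $\mathbb R^n$, write $[V]=(\mathbb E\|V\|^2\mathbf 1_\Omega)^{1/2}$. Put $f=(f_*)_\le$. We treat the three terms of $y=\varepsilon+(f_*)_>(X)+Sf$ in turn.

### D.2 Noise and High Frequencies

The part of $\mathcal A$ with values in $\mathcal P_k$ has rank at most $p$. The remaining part is $\mathcal K_>\int_0^{t_*}e^{-rH}dr$. By (16) and (3), on $\Omega$,
$$\mathbb E_\varepsilon\|\mathcal A\varepsilon\|^2=\frac{\sigma^2}n\|\mathcal A\|_{\rm HS}^2\lesssim\frac{p+t_*^2\Lambda_k}{n}\lesssim\vartheta^2 .$$
Also, $[\mathcal A\,(f_*)_>(X)-(f_*)_>]\lesssim\|(f_*)_>\|\lesssim\vartheta$.

### D.3 Low Frequencies

Let $h\in\mathcal P_k$ be deterministic. We have $\mathbb EM=I$ and $\int K_>(x,x')h(x')\,dx'=0$ for every $x$. Computing variances of independent sums gives
$$\mathbb E\|(M-I)h\|^2\le\frac pn\|h\|^2,\qquad \mathbb E\|\mathcal K_>Sh\|^2=\frac{\Lambda_k}n\|h\|^2,\qquad \mathbb E\Big\|\frac{K_>(X,X)^\circ}{n}Sh\Big\|_n^2\le\frac{\Lambda_k}n\|h\|^2 .$$
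In the last bound we condition on the input that indexes each row. Combining these bounds with $I-M^{-1}=M^{-1}(M-I)$, inequality (15) and Lemma D.1, we obtain
$$[S(I-M^{-1})h]\lesssim\vartheta\|h\|,\qquad [\mathcal K_>SM^{-1}h]+[BSM^{-1}h]\lesssim\vartheta\|h\|/t_* .\tag{17}$$

Let $a_t$ solve $\dot a_t=Sf-Ha_t$ with $a_0=0$, so that $\mathcal ASf=\mathcal Ka_{t_*}$. We compare it with the population flow by setting
$$\varphi_t=\int_0^te^{-r\Sigma}f\,dr\in\mathcal P_k,\qquad \bar a_t=SM^{-1}\varphi_t .$$
Since $S^*\bar a_t=\varphi_t$ and $\dot\varphi_t=f-\Sigma\varphi_t$,
$$\frac{d}{dt}(a_t-\bar a_t)=-H(a_t-\bar a_t)+\zeta_t,\qquad \zeta_t:=S(I-M^{-1})\dot\varphi_t-BSM^{-1}\varphi_t .$$

We have $\|\dot\varphi_t\|\le\|f\|\le R$. The weighted arithmetic–geometric mean inequality gives $0\le z^{t/t_*}-z\le1-t/t_*$ for $z\in(0,1]$ and $t\le t_*$. Hence $\|\dot\varphi_t-\dot\varphi_{t_*}\|\le R(1-t/t_*)$. By (17),
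$$[\zeta_{t_*}]\lesssim\vartheta,\qquad [\zeta_t-\zeta_{t_*}]\lesssim\vartheta\,(t_*-t)/t_* .$$
Variation of constants yields
$$\mathcal K(a_{t_*}-\bar a_{t_*})=\mathcal A\zeta_{t_*}+\int_0^{t_*}\mathcal Ke^{-(t_*-t)H}(\zeta_t-\zeta_{t_*})\,dt .$$
By (16) and Minkowski's inequality, $[\mathcal K(a_{t_*}-\bar a_{t_*})]\lesssim\vartheta$.

It remains to bound
$$\mathcal K\bar a_{t_*}-f=\mathcal K_>SM^{-1}\varphi_{t_*}-e^{-t_*\Sigma}f .$$
The first term is $O(\vartheta)$ in $[\,\cdot\,]$ by (17). For the second, (3) gives $t_*\lambda_j\gtrsim k/(1+j)$ for $0\le j\le k$, and so
$$\|e^{-t_*\Sigma}f\|\le R\max_{0\le j\le k}(1+j)^{-sd/2}e^{-ck/(1+j)}\lesssim k^{-sd/2}\lesssim\vartheta .$$

Altogether, $\mathbb E[\mathcal E(\hat f_{t_*})\mathbf 1_\Omega]\lesssim\vartheta^2\asymp n^{-sd/(sd+d-1)}$. Choose $n_0$ so that $\mathbb P(\Omega^c)\le\delta/2$ for $n\ge n_0$, and apply Markov's inequality. ∎

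## E Proof of Proposition 3.5

Let $\tilde K=T(K-K(0))$. Its sections at the inputs lie in $\mathcal S(X)$. By (1) and $1-u=\|x-x'\|^2/4$, we have $\|\tilde K(\cdot,x)\|_{L^2(\nu)}^2\le C_\nu$ for all $x,L,\alpha$.

For the uniform measure, the eigenvalues of $\tilde K$ are $T\lambda_k\gtrsim k^{-d}$ in degrees $k\ge1$. In degree zero the eigenvalue is $T\,\mathbb E[\mu_0(Z);Z\ge1]\ge T\lambda_1\gtrsim1$. Hence $\tilde K-K_*$ is a positive semidefinite kernel, where $K_*$ is a fixed continuous kernel with eigenvalues $c(1+k)^{-d}$.

Let $A$ and $A_*$ be the integral operators of $\tilde K$ and $K_*$ on $L^2(\nu)$. Then $A\succeq A_*$. The RKHS of $K_*$ contains all polynomials and is dense in $L^2(\nu)$, so $A_*$ is injective.

Put $b=\sqrt{C_\nu/n}$. The argument for (11) gives the first inequality below. The other two follow from $(1+x^2)^{-1}\le2(1+x)^{-1}$ and from the fact that inversion reverses operator order:
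$$\mathbb E\operatorname{dist}_{L^2(\nu)}^2(f,\mathcal S(X))\le\langle f,b^2(b^2+A^2)^{-1}f\rangle\le2\langle f,b(b+A)^{-1}f\rangle\le2\langle f,b(b+A_*)^{-1}f\rangle .$$
The last expression does not depend on $L$ or $\alpha$. It tends to zero as $b\to0$ because $A_*$ is injective. ∎
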